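# The Price of Safety: how far the learning rate can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Bayesian inference converges quickly in any model, right or wrong, if its learning rate lies below a critical value. We determine what can be guaranteed when that value is unknown. No method attains the usual bound: the overheads paid in two different situations obey a sharp inequality. This inequality is the only obstruction. Every worst-case guarantee of every method is matched, up to lower-order terms, by a generalized posterior whose learning rate is a fixed nonincreasing function of its own KL divergence from the prior. The obstruction is already present in Gaussian linear regression.

## 1 Introduction

**Problem 1: Safety without Bounded Likelihood Ratios** Suppose that the best approximation $q$ to the true distribution has prior mass $e^{-K}$. The posterior with learning rate $\eta$ then has a Hellinger-type risk of at most $K/(\eta n)$, provided that $\eta$ does not exceed a critical value $\eta_{\rm crit}$ (Zhang, 2006a,b; Grünwald and Mehta, 2020). No boundedness or entropy condition is needed. However, $\eta_{\rm crit}$ is unknown, and a larger rate can cause inconsistency (Grünwald and Langford, 2007). The Safe Bayesian algorithm of Grünwald (2012), G12 from now on, selects $\eta$ from the data. Its guarantee requires all likelihood ratios to be bounded by some $V$, which excludes most statistical models. Can the bound $K/(\eta n)$ be had in general, without knowing $\eta_{\rm crit}$?

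**Problem 2: The Price of Safety** Even for finite $V$, the bound of G12 is worse than the bound for known $\eta$, since a model-dependent constant $C$ is replaced by $C^2$. G12 suggests that such a loss may be unavoidable for a method that must also cope with wrong models. Is there such a price, and how large is it?

**The Self-Tempered Bayesian** Write a guarantee in the form $(K/\eta+e(K,\eta))/n$ and call $e$ its *overhead*. Our main result, Theorem 2, shows that up to lower-order terms every method satisfies
$$\sqrt{e(K,\eta)}+\sqrt{e(K',\eta')}\ \ge\ \sqrt{(K-K')\Big(\frac1{\eta'}-\frac1\eta\Big)}\qquad (K\ge K',\ \eta\ge\eta'). \tag{1}$$
So the answer to Problem 1 is no. A complex target in a correct model cannot be told apart from a simple target in a wrong one.

Conversely, every overhead satisfying (1) is achieved by a rule of a simple kind: lower the learning rate as the posterior moves away from the prior. These *self-tempered* posteriors, analysed in Theorem 1, therefore form a complete class. In the worst case, nothing is gained by also consulting the mixability gap, a validation sample or any other statistic.

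Theorem 3 exhibits the obstruction in linear regression with bounded covariates and Gaussian responses. Theorem 4 answers Problem 2. The price in Hellinger-type risk is of order $\ln V$. For KL risk, over all problems with constant $C$, the square in $C^2$ is necessary.

Section 2 gives the setting and the algorithm. Section 3 introduces $\eta_{\rm crit}$ and states our goal precisely. Section 4 analyses the algorithm, and Section 5 contains the main result and its applications. Section 6 discusses earlier work and settles a further question of G12, on Cesàro averaging. Proofs are in Section 7 and Appendix A.

## 2 Preliminaries; The Algorithm

**Statistical Setting** Let $Z,Z_1,\dots,Z_n$ be i.i.d. with distribution $P^*$, and write $\mathbf E^*$ for expectation under $P^*$. A model is a jointly measurable family $\{p_\theta:\theta\in\Theta\}$ of densities, or of conditional densities of $y$ given $x$. The densities may vanish. Given a prior $\Pi$ and $0<\eta\le1$, the *generalized posterior* is
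$$\Pi_\eta(d\theta)\ \propto\ \prod_{i=1}^np_\theta(Z_i)^\eta\ \Pi(d\theta).$$
For a distribution $W$ on $\Theta$ we put $\mathrm{KL}(W)=\mathbf E_W\ln(dW/d\Pi)$, and we abbreviate $\mathrm{KL}(\Pi_\eta)$ to $\mathrm{KL}_\eta$.

**Learning Setting** General losses $\ell_\theta$ are covered by taking $p_\theta=\exp(-\ell_\theta)$. Our upper bounds do not use normalization, and the lower bounds of Section 5 use ordinary probability models.

**Condition on the Posterior** We assume that, almost surely, the standard posterior $\Pi_1$ exists and $\mathrm{KL}_1<\infty$. Then $\eta\mapsto\mathrm{KL}_\eta$ is continuous and nondecreasing on $(0,1]$. Its derivative is $\eta$ times the posterior variance of the log-likelihood.

A *schedule* is a nondecreasing function $T:[0,\infty)\to[1,\infty)$.

> **Algorithm 1: The Self-Tempered Bayesian.**
>
> *Input:* data, model, prior $\Pi$, schedule $T$.
>
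> Set $\hat\eta:=\sup\{\eta\in(0,1]:\ \eta\,T(\mathrm{KL}_\eta)\le1\}$.
>
> *Output:* the generalized posterior $\Pi_{\hat\eta}$.

For continuous $T$, the rate $\hat\eta$ solves $\eta=1/T(\mathrm{KL}_\eta)$ and can be found by bisection. A constant schedule gives a fixed learning rate. The output is a single posterior based on the whole sample, and it does not depend on the order of the data.

## 3 The Critical Learning Rate — Extended Introduction

Let $q$ be a best approximation to $P^*$ in KL divergence, with $q(Z)>0$ almost surely. Put $L_\theta=\ln(q/p_\theta)$ and $L^n_\theta=\sum_{i\le n}L_\theta(Z_i)$. The *excess KL risk* and the *annealed risk* are
$$D(\theta)=\mathbf E^*L_\theta(Z),\qquad A_\eta(\theta)=-\frac1\eta\ln\mathbf E^*\Big(\frac{p_\theta(Z)}{q(Z)}\Big)^{\eta}.$$
We write $D(W)$, $A_\eta(W)$ and $L^n_W$ for averages over $\theta\sim W$. By Jensen's inequality, $A_\eta$ is nonincreasing in $\eta$ and at most $D$.

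**The Critical Learning Rate** As in G12, $\eta_{\rm crit}$ is the largest $\eta\le1$ such that $A_\eta(\theta)\ge0$ for all $\theta$. This requirement is also known as the central condition (van Erven et al., 2015).

If the model is correct, then $\eta_{\rm crit}=1$ and $A_{1/2}=-2\ln(1-h^2/2)$, where $h$ is the Hellinger distance to the truth. In general, if $\eta\le\eta_{\rm crit}/2$, expanding the square gives
$$\mathbf E^*\big(1-(p_\theta/q)^\eta\big)^2\le2\eta A_\eta(\theta).$$
Thus $A_\eta$ controls a Hellinger-type distance to $q$.

We call a problem *$(\eta,C)$-regular* if $D(\theta)\le CA_\eta(\theta)$ for all $\theta$. Let $V$ be twice the largest likelihood ratio in the model. Lemma 2 of G12 gives regularity with $C=2+4\eta\ln V$ for all $\eta\le\eta_{\rm crit}/2$. Grünwald and Mehta (2020) obtain regularity for many unbounded losses from their witness condition.

**Existing Results** Zhang (2006b) shows that for $\eta\le\eta_{\rm crit}$ every data-dependent distribution $\hat W$ satisfies
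$$\mathbf E^*\exp\Big(\eta\,\big(nA_\eta(\hat W)-L^n_{\hat W}\big)-\mathrm{KL}(\hat W)\Big)\le1. \tag{2}$$
Moreover, $\Pi_\eta$ minimizes $L^n_W+\mathrm{KL}(W)/\eta$ over $W$. Hence, for every fixed $W$ with $\mathrm{KL}(W)\le K$,
$$\mathbf E^*A_\eta(\Pi_\eta)\le D(W)+\frac K{\eta n}. \tag{3}$$
If $q$ has prior mass at least $e^{-K}$, we may take $W$ concentrated on $q$, so that $D(W)=0$. In a regular problem the KL risk is then at most $CK/(\eta n)$. Without knowledge of $\eta_{\rm crit}$, and for finite $V$, Corollary 1 of G12 gives KL risk $C^2(K+O(\ln\ln n))/(\eta n)$ for $\eta\le\eta_{\rm crit}/4$.

**Our Goal** A *method* maps a model, a prior and a sample to a distribution $\hat W$ on $\Theta$. It need not be Bayesian, and it may be deterministic. For fixed $n$, its *guarantee* is
$$R(K,\eta):=\sup\ n\,\mathbf E^*A_\eta(\hat W).$$
The supremum is over all finite probability models, priors and $P^*$ such that $q$ has prior mass at least $e^{-K}$ and $\eta_{\rm crit}\ge\eta$. Restricting to finite models only strengthens our lower bounds. By (3), $R(K,\eta)\le K/\eta$ is possible for any one $\eta$. We want to know which functions $R$ a single method can achieve.

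## 4 First Result: The Overhead of a Schedule

For a schedule $T$, define
$$\mathrm{OVER}_T(K,\eta):=\sup_{k\ge0}\ (k-K)\Big(\frac1\eta-T(k)\Big).$$
This quantity is nonnegative, and it vanishes when $T(K)=1/\eta$.

**Theorem 1.** *Take any model, prior, $P^*$ and schedule $T$. Let $0<\eta\le\eta_{\rm crit}$, and let $W$ be a fixed distribution with $\mathrm{KL}(W)\le K$. Then Algorithm 1 satisfies*
$$n\,\mathbf E^*A_\eta(\Pi_{\hat\eta})\le nD(W)+\frac K\eta+\mathrm{OVER}_T(K,\eta). \tag{4}$$
*Also, for each $x>0$, with probability at least $1-e^{-x}$,*
$$nA_\eta(\Pi_{\hat\eta})\le L^n_W+\frac{K+x}\eta+\mathrm{OVER}_T(K,\eta).$$

*Example 1.* **[Linear Schedule]** For $T(k)=1+k$ the overhead is $(1/\eta-1-K)^2/4$. So the risk is $O(1/n)$ whenever $q$ has positive prior mass and $\eta_{\rm crit}>0$. In regular problems, such as those of Grünwald and Langford (2007), the same holds for the KL risk. There is no factor $\ln\ln n$.

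*Example 2.* **[Logarithmic Schedule]** Take $T(k)=1+\ln(1+k)$. Treating $k<K$ and $k>K$ separately gives
$$\mathrm{OVER}_T(K,\eta)\le\max\{K\ln(1+K),\ e^{1/\eta-2}\}.$$
Suppose that $\Pi(D\le\varepsilon_n)\ge e^{-n\varepsilon_n}$ with $1/n\le\varepsilon_n\le1$, and let $W$ be the prior conditioned on this set. Then for each fixed $\eta\le\eta_{\rm crit}$ the risk is $O(\varepsilon_n\ln n)$.

The second schedule improves the dependence on $K$ at a severe cost in $1/\eta$. The next section shows that this exchange is forced.

## 5 Main Result and Its Applications

**Theorem 2.** *Fix $n\ge1$ and $0<\delta<1$, and put $\ell=2\ln(2/\delta)$. Let $R$ be the guarantee of an arbitrary method. For $K\ge\ell$ and $0<\eta\le1$ define*
$$e(K,\eta):=\frac{R(K,\eta)+\ell/\eta}{1-\delta}-\frac K\eta .$$

*(a) The function $e$ is nonnegative and satisfies (1). This remains true if the supremum in $R(K,\eta)$, in the first term of (1), is restricted to correct models.*

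*(b) Suppose that $R(K,1/2)<\infty$ for all $K$. Then*
$$T(k):=\max\Big\{1,\ \sup_{\ell\le K'<k,\ \eta'\le1}\Big(\frac1{\eta'}-\frac{e(K',\eta')}{k-K'}\Big)\Big\} \tag{5}$$
*is a schedule, and $\mathrm{OVER}_T\le e$. Consequently, the guarantee $R_T$ of Algorithm 1 with this schedule satisfies*
$$R_T(K,\eta)\le\frac{R(K,\eta)+\ell/\eta}{1-\delta}\qquad\text{for all }K\ge\ell\text{ and }0<\eta\le1 .$$

Since $\delta$ is arbitrary and $\ell/\eta$ is negligible next to $K/\eta$ for large $K$, the comparison has leading constant one.

The proof of (b) uses only three properties of $e$: it is nonnegative, it satisfies (1), and it is finite at $\eta=1/2$. Every such function therefore bounds the overhead of some schedule. In this sense (1) characterizes the attainable guarantees.

In particular, no data-driven method improves on a fixed learning rate.

**Corollary 1.** *Let $\eta'<\eta_0\le\eta\le1$. Suppose that on correct models with $K=n$ a method has $\mathbf E^*A_\eta\le1/\eta_0+o(1)$ uniformly, as $\Pi_{\eta_0}$ does. Then there is a constant $K'$ such that $\liminf_nR(K',\eta')/n>0$.*

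Indeed, choose $\delta$ with $(1-\delta)\eta_0>\eta'$, and apply (a) with $K=n$ and $K'=\ell$. A method with the efficiency guarantee of $\Pi_{\eta_0}$ thus stops being uniformly consistent at the same threshold $\eta_0$.

**Linear Regression** The proof of Theorem 2 uses densities with zeros. The phenomenon itself depends neither on zeros nor on using a different risk for each $\eta$.

Consider the model $Y\mid X\sim N(\theta\cdot X,1)$, where $X=(X_1,X_2,\dots)$ and $\theta$ has finitely many nonzero entries. Let $\theta^*$ be the KL-optimal parameter. For any function $f$, put
$$\mathrm{ERR}(f)=\mathbf E^*\min\{(f(X)-\theta^*\cdot X)^2,\ 1\},$$
and write $\mathrm{ERR}(\theta)$ when $f(x)=\theta\cdot x$. Up to universal constants, this is the ordinary squared Hellinger distance to $q$, averaged over $X$.

Given $n$, $M\ge2$ and $\eta\le1/320$, put
$$\mu^2=\min\Big\{1,\frac{\ln M}{100\,\eta n}\Big\},\qquad\rho=80\,\eta\mu^2,$$
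with $\mu>0$. Under $P_0$, the covariates are independent. Each equals $1$ with probability $1-\rho$ and $-(1-\rho)/\rho$ otherwise. The response $Y\sim N(\mu,1)$ is independent of them. Under $P_j$, for $j\ge1$, everything is the same except that $X_j\equiv1$. So $P_j$ has an intercept among its covariates, while $P_0$ does not.

**Theorem 3.** *Under $P_j$ with $j\ge1$, the model is correct and $\mathrm{ERR}\le5A_{1/2}$. Under $P_0$, we have $\theta^*=0$, $\eta_{\rm crit}\ge\eta$ and $\mathrm{ERR}\le18A_\eta$. Every estimator $\hat f$, possibly nonlinear or randomized, satisfies*
$$\mathbf E_0\,\mathrm{ERR}(\hat f)+\frac1M\sum_{j=1}^M\mathbf E_j\,\mathrm{ERR}(\hat f)\ \ge\ \frac1{32}\min\Big\{1,\frac{\ln M}{100\,\eta n}\Big\}. \tag{6}$$

*Example 3.* **[Spike-and-Slab Prior]** Give mass $1/2$ to $\theta=0$, and mass $1/(2j(j+1))$ to a standard normal slab on coordinate $j$. Under $P_j$, apply (3) with $W=N(\mu,1/n)$ on that coordinate. This shows that $\Pi_{1/2}$ has error $O(\ln(2jn)/n)$. Under $P_0$, the posterior $\Pi_\eta$ has error $O(1/(\eta n))$.

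Now take $\ln M\approx\sqrt n$ and $\eta=1/\sqrt n$. A Bayesian who is told the learning rate has error $O(n^{-1/2})$ in each of the $M+1$ cases. By (6), anyone who is not told has error bounded away from zero in at least one of them.

The failure also occurs at one fixed distribution.

**Corollary 2.** *Suppose that for some $F\ge1$ an estimator has error at most $F\ln(2jn)/n$ under all the correct distributions $P_j$ above. Then there is a fixed $P_0$, with $\eta_{\rm crit}\ge10^{-4}/F$, such that*
$$\liminf_{n\to\infty}\mathbf E_0\,\mathrm{ERR}(\hat f)>1/50 .$$

To see this, take $\eta=10^{-4}/F$ and $M=\lceil e^{100\eta n}\rceil$. Then $\mu=1$, so $P_0$ does not depend on $n$. The second term on the left of (6) is at most $1/100+o(1)$.

**Regular and Bounded Models** Regularity limits the obstruction. The next result identifies what remains of it, up to universal constants. Here $q$ has prior mass at least $e^{-K}$.

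**Theorem 4.** *(a) There is a method, depending on neither $\eta$ nor $C$, such that for even $n$ and all $(\eta,C)$-regular problems with $1/n\le\eta\le1$,*
$$\mathbf E^*D(\hat W)\le\frac{4C^2K+2C\ln(2+\log_2n)}{\eta n}.$$

*(b) Fix $C\ge352$ and a sequence $g_n=o(n)$. Suppose that a method satisfies $\mathbf E^*D(\hat W)\le F\,(K+g_n)/(\eta n)$ on all $(\eta,C)$-regular problems, for each $\eta$ and all large $n$. Then $F\ge C^2/20000$.*

*(c) Fix $V\ge3e^{16}$ and $g_n=o(n)$. Suppose that a method satisfies $\mathbf E^*A_\eta(\hat W)\le F\,(K+g_n)/(\eta n)$ on all problems with ratio bound $V$ and $\eta_{\rm crit}\ge2\eta$, for each $\eta$ and all large $n$. Then $F\ge\ln(V/3)/300$.*

Part (a) is a standard hold-out argument, included to show that the lower bounds are tight. For (c), apply (a) at the rate $\min\{\eta,1/\ln V\}$, where $C\le6$. This gives $F=O(\ln V)$.

The same choice shows that bounded models need only one factor $\ln V$ in KL risk as well. The square in (b) concerns the larger class of regular problems.

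## 6 Related Work

Bounds like (3) go back to Barron and Cover (1991) and Zhang (2006a,b). They were developed by Bhattacharya et al. (2019) and Grünwald and Mehta (2020). These results, and the recent contraction theorems of Mildner (2026), take the learning rate as given. Grünwald and van Ommen (2017) study the Safe Bayesian empirically in unbounded linear models. Ray et al. (2026) prove Bernstein–von Mises theorems for data-driven rates. We know of no earlier result describing which guarantees remain attainable under the central condition alone when $\eta_{\rm crit}$ is unknown.

For bounded losses, adaptation is achieved by Audibert (2004), Catoni (2007), G12 and Koolen et al. (2016), and by hold-out (Blanchard and Massart, 2006). When $\ln V$ is small these methods can be much better than Algorithm 1. Theorem 2 concerns guarantees that hold across all models. We do not determine the exact trade-off for a fixed finite $V$.

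Several of our ingredients have precedents:

- A temperature determined by the posterior's KL divergence arises when PAC-Bayesian bounds are minimized (McAllester, 2003). There the learning rate increases with the divergence, whereas here it decreases.
- As a function of $(K,1/\eta)$, the bound $K/\eta+\mathrm{OVER}_T$ is the Fitzpatrick (1988) function of the monotone graph of $T$. The step from (a) to (b) in Theorem 2 is an elementary relative of a theorem of Martínez-Legaz and Svaiter (2008) on minimal convex majorants of a duality product.
- Our lower bounds borrow from Grünwald and Langford (2007) the use of many independent features, some of which look good by chance. The $\chi^2$ method (Ingster and Suslina, 2003) lets us apply this idea to all estimators.
- Related trade-offs in other problems are due to Brown and Low (1996), Lattimore (2015), Carmon and Hinder (2024) and Cutkosky and Mhammedi (2024).

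Finally, G12 asks whether the Safe Bayesian algorithm needs its Cesàro average. For its finite-sample guarantee, it does.

**Proposition 1.** *For every $n\ge18$ there is a finite problem with losses in $[-1,1]$, $\eta_{\rm crit}=\ln2$ and $K\le10$ on which the unaveraged posterior, at the rate selected by the algorithm of G12, has expected excess risk at least $1/7$.*

## 7 Proofs

**Proof of Theorem 1** Put $\hat k=\mathrm{KL}_{\hat\eta}$ and $\hat t=1/\hat\eta$. Note that $\hat\eta\ge1/T(\mathrm{KL}_1)>0$. By continuity and monotonicity of $\mathrm{KL}_\eta$, the number $\hat t$ lies between the left and right limits of $T$ at $\hat k$. At $\hat k=0$ we read the left limit as $1$.

If $\hat k>K$, let $k\uparrow\hat k$ in the definition of $\mathrm{OVER}_T$. If $\hat k\le K$, let $k\downarrow\hat k$. In both cases
$$(\hat k-K)(1/\eta-\hat t)\le\mathrm{OVER}_T(K,\eta).$$
The minimizing property of $\Pi_{\hat\eta}$ gives $L^n_{\Pi_{\hat\eta}}+\hat k\hat t\le L^n_W+K\hat t$. Therefore
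$$L^n_{\Pi_{\hat\eta}}+\frac{\hat k}\eta\ \le\ L^n_W+\frac K\eta+(\hat k-K)\Big(\frac1\eta-\hat t\Big)\ \le\ L^n_W+\frac K\eta+\mathrm{OVER}_T(K,\eta).$$
Insert this in (2), with $\hat W=\Pi_{\hat\eta}$. Jensen's inequality gives (4), and Markov's inequality gives the tail bound. ∎

The lower bounds in Theorems 2–4 rest on the following lemma. We write $\hat\theta$ for a draw from the output of a method.

**Lemma 1.** *Suppose that under $P_0$ an observation contains $M$ independent bits $B_1,\dots,B_M$, each equal to $1$ with probability $e^{-k/n}$. Let $P_j=P_0(\cdot\mid B_j=1)$ and $\beta=e^k/M$. Then the total variation distance between $M^{-1}\sum_jP_j^n$ and $P_0^n$ is at most $\sqrt\beta/2$. Moreover, every method satisfies $M^{-1}\sum_jP_j^n(\hat\theta=j)\le\beta$.*

*Proof.* The likelihood ratio $dP^n_j/dP^n_0$ equals $e^k$ if $B_j=1$ in all $n$ observations, and $0$ otherwise. Under $P_0^n$ these $M$ ratios are independent, with mean $1$ and variance $e^k-1$. Their average thus has variance at most $\beta$, and Cauchy–Schwarz gives the first claim. For the second, sum the inequality $P^n_j(\hat\theta=j)\le e^kP^n_0(\hat\theta=j)$ over $j$. ∎

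**Proof of Theorem 2(a)** Let $K\ge K'\ge\ell$ and $s=1/\eta\le s'=1/\eta'$. Fix $w\in(0,1)$ and put
$$k=K-\ell,\quad k'=K'-\ell,\quad\Delta=(K-K')(s'-s),\quad d=(k-k')\big(ws+(1-w)s'\big).$$

*The model.* Take disjoint index sets $J$ and $J'$, of sizes $\lfloor e^K/2\rfloor$ and $\lfloor e^{K'}/2\rfloor$. The prior spreads mass $1/2$ uniformly over each. Each index then has mass at least $e^{-K}$ or $e^{-K'}$, respectively. Since $|J|\ge e^K/4$ and $|J'|\ge e^{K'}/4$, both $e^k/|J|$ and $e^{k'}/|J'|$ are at most $\delta^2$.

Under $P_0$, an observation consists of independent bits $B_j$, for $j\in J\cup J'$. A bit equals $1$ with probability $e^{-k/n}$ if $j\in J$, and $e^{-k'/n}$ if $j\in J'$. Relative to $P_0$, define
$$p_j=e^{k/n}B_j\quad(j\in J),\qquad p_j=e^{(k-d)/n}B_j\quad(j\in J').$$
The first densities integrate to one. The second integrate to at most one, because $d\ge k-k'$. We put their remaining mass on one extra outcome, which has $P_0$-probability zero. Let $P_j=P_0(\cdot\mid B_j=1)$.

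*The risks.* Under $P_j$ with $j\in J$, the model is correct and $q=p_j$. Independence of the bits gives
$$nA_\eta(\theta)=\begin{cases}ks,&\theta\in J\setminus\{j\},\\ d+k's=ks+(1-w)\Delta,&\theta\in J'.\end{cases}$$
Under $P_j$ with $j\in J'$, the annealed risks relative to $p_j$ are
$$nA_{\eta'}(\theta)=\begin{cases}k's',&\theta\in J'\setminus\{j\},\\ ks'-d=k's'+w\Delta,&\theta\in J.\end{cases}$$
These are nonnegative. So $p_j$ is a best approximation, and $\eta_{\rm crit}\ge\eta'$.

*The comparison.* Let $x=P_0^n(\hat\theta\in J)$. Average the risk over $j\in J$, and separately over $j\in J'$. Lemma 1 gives
$$\begin{aligned}u&:=R(K,\eta)-(1-\delta^2)ks\ \ge\ (1-w)\Delta\,(1-x-\delta/2)_+,\\ u'&:=R(K',\eta')-(1-\delta^2)k's'\ \ge\ w\Delta\,(x-\delta/2)_+ .\end{aligned}$$
Hence $u,u'\ge0$ and
$$\frac u{1-w}+\frac{u'}w\ge(1-\delta)\Delta .$$
The model depends on $w$, but $u$ and $u'$ do not. Taking the infimum over $w$ yields
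$$(\sqrt u+\sqrt{u'})^2\ge(1-\delta)\Delta .$$
Finally,
$$u\le R(K,\eta)+\ell s-(1-\delta)Ks=(1-\delta)\,e(K,\eta),$$
and likewise for $u'$. This proves both $e\ge0$ and (1). The bound on $u$ used only correct models. ∎

**Proof of Theorem 2(b)** Since $e\ge0$, the function (5) is nondecreasing. Fix $(K,\eta)$ with $e(K,\eta)<\infty$. We show that $(k-K)(1/\eta-T(k))\le e(K,\eta)$ for every $k$.

For $k\ge K$ this is immediate from (5). For $k<K$ it amounts to
$$T(k)\le\frac1\eta+\frac{e(K,\eta)}{K-k}. \tag{7}$$
The right side is at least $1/\eta\ge1$. So it suffices to consider the terms of (5) with $K'<k$ and $\eta'<\eta$. For these, Cauchy–Schwarz and (1) give
$$\frac{e(K,\eta)}{K-k}+\frac{e(K',\eta')}{k-K'}\ \ge\ \frac{\big(\sqrt{e(K,\eta)}+\sqrt{e(K',\eta')}\big)^2}{K-K'}\ \ge\ \frac1{\eta'}-\frac1\eta .$$
This proves (7).

Taking $\eta=1/2$ and $K>\max\{k,\ell\}$ in (7) shows that $T(k)$ is finite. So $T$ is a schedule with $\mathrm{OVER}_T\le e$. The bound on $R_T$ is Theorem 1 with $W$ concentrated on $q$. ∎

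**Proof of Theorem 3** Under $P_j$, the true parameter has $j$th entry $\mu$ and all other entries zero. With $f=\theta\cdot X$,
$$A_{1/2}(\theta)\ge2\,\mathbf E_j\big(1-e^{-(f-\mu)^2/8}\big)\ge\tfrac29\,\mathrm{ERR}(\theta).$$
Under $P_0$ the covariates are centred, so $D(\theta)=\mathbf E_0f^2/2$ and $\theta^*=0$. The remaining claims about $P_0$ are Lemma 2 in Appendix A.

As $\rho\le1/4$, we have $-n\ln(1-\rho)\le1.16\,n\rho\le\ln M$. Lemma 1 therefore applies with $\beta\le1$ to the bits $B_j=\mathbf 1\{X_j=1\}$. Let $G$ be the set of functions $f$ with $P_0(f(X)\ge\mu/2)\ge1/2$. Then
$$P_0^n(\hat f\in G)+\frac1M\sum_{j\le M}P_j^n(\hat f\notin G)\ge\frac12 .$$
If $f\in G$, its error under $P_0$ is at least $\mu^2/8$. If $f\notin G$, then $P_j(f(X)<\mu/2)\ge1/2-\rho\ge1/4$, so its error under $P_j$ is at least $\mu^2/16$. This gives (6). ∎

**Proof of Theorem 4** *Part (a).* Let $m=n/2$ and $S=\{1,1/2,\dots,2^{-\lceil\log_2n\rceil}\}$. For each rate in $S$, draw a candidate from the corresponding posterior on the first $m$ observations. Output the candidate $\hat\theta$ with the smallest loss on the other $m$.

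Some rate in $S$ lies in $(\eta/2,\eta]$. By (3) and regularity, its candidate $\theta^\circ$ satisfies $\mathbf E^*D(\theta^\circ)\le2CK/(\eta m)$. Conditionally on the candidates, (2) with a uniform prior gives
$$\mathbf E^*A_\eta(\hat\theta)\le D(\theta^\circ)+\frac{\ln|S|}{\eta m}.$$
Take expectations and multiply by $C$.

*Part (c).* Put $\eta=1/\ln(V/3)\le1/16$ and $M=\lceil e^{5\eta n}\rceil$. Under $P_0$, the covariate consists of independent bits $B_1,\dots,B_M$, each equal to $0$ with probability $4\eta$. The response $Y\in\{0,1\}$ is independent of them and has mean $3/4$. Let $P_j=P_0(\cdot\mid B_j=1)$. The model is
$$p_0(1\mid x)=\tfrac12,\qquad p_j(1\mid x)=\begin{cases}3/4,&B_j=1,\\ e^{-1/\eta}/2,&B_j=0.\end{cases}$$
Its ratio bound is $V$. The prior gives mass $1/2$ to $p_0$ and $1/(2M)$ to each other element.

Under $P_0$, for $\eta\le\alpha\le2\eta$, the conditional mean of $(p_j/p_0)^\alpha$ is at most

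- $(5/4)^\alpha\le1+\eta/2$, given $B_j=1$;
- $\frac34e^{-1}+\frac14\,2^{1/8}<0.6$, given $B_j=0$.

Hence
$$1-\mathbf E_0(p_j/p_0)^\alpha\ge\eta. \tag{8}$$
So $q=p_0$, $\eta_{\rm crit}\ge2\eta$ and $A_\eta(j)\ge1$.

Under $P_j$ the model is correct. For $i\notin\{0,j\}$, direct calculation gives
$$1-\mathbf E_j\sqrt{p_0/p_j}\ge1/30,\qquad1-\mathbf E_j\sqrt{p_i/p_j}\ge1.9\,\eta. \tag{9}$$
In particular $A_{1/2}(0)\ge1/15$.

Lemma 1, with $\beta\le1$, shows that
$$P^n_0(\hat\theta\ne0)+\frac1M\sum_jP^n_j(\hat\theta=0)\ge\frac12. \tag{10}$$
Thus the $A_\eta$-risk under $P_0$ and the average $A_{1/2}$-risk under the $P_j$ add up to at least $1/30$. By assumption they add up to at most $10F\eta+o(1)$. So $F\ge1/(300\eta)$.

*Part (b).* Use the same construction with $\eta=22/C$. Add a covariate value $\dagger$ that occurs with probability $1/(4n)$. Put $p_0(1\mid\dagger)=\gamma$ and $p_j(1\mid\dagger)=1-\gamma$ for $j\ge1$. Choose $\gamma$ so that the KL divergence between these two Bernoulli distributions is $4n/\eta$. At $\dagger$, let $Y$ follow $p_0$ under $P_0$ and $p_j$ under $P_j$.

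The sample contains $\dagger$ with probability at most $1/4$, so (10) holds with $1/4$ on the right. Since $q$ is correct at $\dagger$, the bounds (8) and (9) lose at most a factor $3/4$. This gives the following bounds.

| Truth | $\theta$ | Annealed risk | KL risk |
|---|---|---|---|
| $P_0$ | $j\ge1$ | $A_\eta\ge3/4$ | $1/\eta\le D\le3+1/\eta$ |
| $P_j$ | $0$ | $A_{1/2}\ge1/20$ | $1/\eta\le D\le1+1/\eta$ |
| $P_j$ | $i\notin\{0,j\}$ | $A_{1/2}\ge2\eta$ | $D\le4$ |

So $P_0$ is $(\eta,C)$-regular, and each $P_j$ is $(1/2,C)$-regular. The two KL risks add up to at least $1/(4\eta)$. By assumption they add up to at most $10F\eta+o(1)$. Hence $F\ge1/(40\eta^2)\ge C^2/20000$. ∎

## Bibliography

J.-Y. Audibert. *PAC-Bayesian statistical learning theory.* PhD thesis, Université Paris VI, 2004.

A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1991.

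A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Annals of Statistics*, 47, 2019.

G. Blanchard and P. Massart. Discussion of "Local Rademacher complexities and oracle inequalities in risk minimization". *Annals of Statistics*, 34, 2006.

L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. In *COLT*, 2024.

O. Catoni. *PAC-Bayesian Supervised Classification.* IMS, 2007.

A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. In *NeurIPS*, 2024.

T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015.

S. Fitzpatrick. Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, ANU*, 20, 1988.

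P. Grünwald. The safe Bayesian: learning the learning rate via the mixability gap. In *ALT*, 2012.

P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66, 2007.

P. Grünwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *Journal of Machine Learning Research*, 21, 2020.

P. Grünwald and T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12, 2017.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

W. Koolen, P. Grünwald, and T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. In *NIPS*, 2016.

T. Lattimore. The Pareto regret frontier for bandits. In *NIPS*, 2015.

J.-E. Martínez-Legaz and B. Svaiter. Minimal convex functions bounded below by the duality product. *Proceedings of the AMS*, 136, 2008.

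D. McAllester. PAC-Bayesian stochastic model selection. *Machine Learning*, 51, 2003.

T. Mildner. Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214, 2026.

R. Ray, M. Avella Medina, and C. Rush. Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122, 2026.

T. Zhang. From ε-entropy to KL entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006a.

T. Zhang. Information theoretical upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory*, 52, 2006b.

## A Additional Proofs

### The Critical Learning Rate in Theorem 3

**Lemma 2.** *Under the distribution $P_0$ of Theorem 3, every $\theta$ satisfies $A_\eta(\theta)\ge\mathrm{ERR}(\theta)/18$. In particular, $\eta_{\rm crit}\ge\eta$.*

*Proof.* Put
$$U=\sqrt\eta\;\theta\cdot X,\qquad\sigma^2=\mathbf E_0U^2,\qquad H=\mathbf E_0\min\{U^2,1\},\qquad v=\eta\mu^2=\rho/80.$$
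Integrating out $Y$ and using $\eta\le1/2$ gives
$$e^{-\eta A_\eta(\theta)}=\mathbf E_0\,e^{\sqrt vU-(1-\eta)U^2/2}\le\mathbf E_0\,e^{\xi},\qquad\text{where }\xi:=\sqrt vU-U^2/4 .$$
Since $H\ge\eta\,\mathrm{ERR}(\theta)$, it suffices to prove that $\mathbf E_0e^\xi\le e^{-H/18}$.

The covariates are independent and centred, with kurtosis at most $1/\rho$. As $1/\rho\ge3$, it follows that $\mathbf E_0U^4\le\sigma^4/\rho$. For $0\le a\le1$ we have $\min\{U^2,1\}\ge aU^2-a^2U^4/4$. Choosing $a=\min\{1,2\rho/\sigma^2\}$ gives
$$H\ge\min\{\sigma^2/2,\ \rho\}. \tag{11}$$

Suppose first that $H\ge36v$. We have $\xi\le2v-U^2/8$ and $e^{-U^2/8}\le1-\min\{U^2,1\}/9$. Hence
$$\mathbf E_0e^\xi\le e^{2v-H/9}\le e^{-H/18}.$$

Suppose next that $H<36v$. Since $36v<\rho$, (11) gives $\sigma^2\le2H<0.9\rho$. Because $\xi\le v\le1$,
$$e^\xi\le1+\xi+\xi^2\le1+\xi+2vU^2+U^4/8 .$$
Using $\mathbf E_0U=0$ and $v\le1/320$, we obtain
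$$\mathbf E_0e^\xi\le1-\sigma^2\Big(\frac14-2v-\frac{\sigma^2}{8\rho}\Big)\le1-\frac{\sigma^2}8\le e^{-H/8}.\qquad∎$$

### Proof of Proposition 1

The algorithm of G12 searches a finite grid $\{1,1/2,1/4,\dots\}$ that depends only on $n$ and $V$. It selects the rate minimizing $s_\eta$, the sum over $i$ of the loss on $Z_{i+1}$ averaged under the $\eta$-posterior given $Z_1,\dots,Z_i$.

Let an observation consist of $M$ independent signs $z_1,\dots,z_M$, each equal to $-1$ with probability $1/3$. Put $m(\eta)=(e^\eta+2e^{-\eta})/3$. We use the following actions and unnormalized prior weights:

- the optimal action, with loss $0$ and weight $1$;
- an action with constant loss $1$ and weight $e^9$;
- $M$ actions with losses $z_1,\dots,z_M$, each of weight $m(1)^{-n}/M$.

For positive $\eta$, we have $m(\eta)\le1$ exactly when $\eta\le\ln2$. So $\eta_{\rm crit}=\ln2$. Also $m(1)>1.15$, so the optimal action has prior mass at least $1/(2+e^9)>e^{-10}$.

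Fix $n$, let $M\to\infty$, and put $c_i=m(\eta)^im(1)^{-n}$. By the law of large numbers, in probability,
$$s_\eta\ \to\ \sum_{i=0}^{n-1}\frac{e^{9-\eta i}+c_i/3}{1+e^{9-\eta i}+c_i}.$$
For $\eta=1$ the limit is at most
$$\sum_{i\ge0}\min\{1,e^{9-i}\}+\frac1{3(m(1)-1)}<13 .$$
For $\eta\le1/2$ we have $c_i\le1$, so the limit is at least
$$\sum_{i=0}^{17}\big(1-2e^{i/2-9}\big)>14 .$$
The algorithm therefore selects $\eta=1$ with probability tending to one.

At that rate, the final posterior mass of the last $M$ actions tends to $1/(2+e^{9-n})>0.49$. Each of them has excess risk $1/3$. For large $M$, the expected excess risk thus exceeds $1/7$. ∎
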